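# Information Leakage Games: Which Measures of Information Admit Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an information leakage game, an attacker and a defender jointly select a channel, and the utility is the amount of information that the channel leaks. Alvim, Chatzikokolakis, Kawamoto and Palamidessi proved that such games have Nash equilibria for two kinds of utility: posterior vulnerability and the level of differential privacy. We replace these two sufficient conditions by a necessary and sufficient one. Under a mild regularity assumption, a leakage measure admits an equilibrium in every game if and only if each of its levels is either *averaging*, like the levels of posterior vulnerability, or *absorbing*, like those of differential privacy. Otherwise, some game with two actions per player has no equilibrium. For games with visible choice we give a characterization that needs no continuity assumption at all. Betweenness, which is the right condition for continuous utilities, turns out to be neither necessary nor sufficient. As applications, equilibria always exist for bounded range and max-case vulnerability, whereas even the minimax equality fails for Rényi differential privacy, approximate differential privacy and Shannon capacity.

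## 1 Introduction

A system that computes on secrets usually reveals something about them, through its running time, its traffic or the statistics it publishes. How much it reveals may depend on two parties: a *defender*, who selects a protection mechanism, and an *attacker*, who selects an input or a query. Both can profit from randomizing, so their interaction is naturally described as a zero-sum game whose utility is leakage.

Leakage is not an expected utility, and the classical minimax theorem does not apply to it directly. Alvim et al. [1] showed that Nash equilibria exist nonetheless for the posterior vulnerabilities of quantitative information flow (QIF) and for pure differential privacy (DP). Their two proofs are different. The first uses convexity. The second uses the fact that an attacker loses nothing under DP by giving positive probability to every action.

Many other measures are in use, and these arguments need not extend to them. Consider approximate DP, which tolerates a small probability of failure for each secret. Suppose that one attack occasionally exposes the secret $x$, that another occasionally exposes $x'$, and that each slightly exceeds the tolerance. An attacker who flips a coin between them halves both probabilities, and the system is then within the tolerance. Such an attacker is penalized for the randomization that an equilibrium may require.

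In this paper we determine which measures admit equilibria.

### 1.1 Specific information-leakage frameworks

Fix a measure $L$ and a number $v$, and ask which channels satisfy $L\ge v$. In QIF the answer depends on an average over the attacker's posteriors. In DP it depends only on which posteriors can occur. Our main theorem says that equilibria always exist exactly when, for each $v$, one of these two behaviors occurs. The behavior, and the quantity being averaged, may change with $v$. Table 1 lists some consequences.

| Utility | Value always exists | Equilibrium always exists | Reference |
|---|---|---|---|
| Posterior vulnerability, pure DP | yes | yes | [1] |
| Max-case, shortfall and hybrid measures | yes | yes | Example 9 |
| Bounded range | yes | yes | Example 12 |
| Kullback–Leibler divergence between two fixed secrets | yes | no | Example 13 |
| Rényi DP, approximate DP, Shannon capacity | no | no | Corollary 15 |

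*Table 1. Leakage games for various utilities.*

### 1.2 Contributions

- We characterize the regular leakage measures for which every game has a Nash equilibrium (Theorem 8, the main result). This contains the existence theorems of [1], for both hidden and visible choice. We also describe the two permitted kinds of level in terms of posteriors (Proposition 10).
- For games with visible choice, we characterize the existence of equilibria for arbitrary utilities, with no continuity or monotonicity assumption (Theorem 5).
- We characterize the leakage measures, regular or not, for which every game has a value (Theorem 6).
- In all three cases we show that it suffices to test $2\times2$ games with visible choice.
- We show that a capacity gives every game a value only if it is affine in visible choice (Proposition 14), and we apply the results to standard measures.

### 1.3 Related work

Leakage games were developed by Alvim et al. [1], who also studied sequential versions and the algebra of hidden and visible choice [2]. We reuse two of their observations: under QIF the attacker has a pure best response, and under DP every fully supported attacker strategy is optimal. Khouzani and Malacaria [14] use games to design optimal channels. Malacaria et al. [15] use QIF to value a defender's sensors in Stackelberg games. Axiomatic treatments of leakage [3, 4, 19] study which measures satisfy properties such as data processing, which is our starting assumption.

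Games without expected utility have a long history. Fishburn [11] considered non-Archimedean utilities. Crawford [7] showed that Nash equilibria can fail to exist without the independence axiom, and Dekel, Safra and Segal [9] gave sufficient conditions for existence. Mavronicolas and Monien [16] proved that existence is hard to decide for certain risk valuations. Sion's theorem [18] is the standard sufficient condition for the minimax equality. It requires upper semicontinuity for the maximizer, which DP lacks.

The closest result is in Section 7 of the recent preprint [12]. There, two players rank the law of the payoff by a common evaluator. The minimax equality for all finite matrix games is shown to be equivalent to (weak) *betweenness*, and saddle points then exist. Our Corollary 11 on continuous measures, restricted to visible choice, is a statement of that form, and we claim no novelty for it. Our theorems go further by allowing hidden choice and, more importantly, discontinuous utilities such as DP. For these, the equivalence between betweenness and existence of equilibria fails in both directions (Section 5).

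Some of our tools are borrowed. Lemma 16 combines Browder's partition-of-unity argument [6] with Kakutani's theorem. A utility function that varies with the level appears in Dekel's representation of betweenness preferences [8]. The passage from an additive functional on channels to a convex function of the posterior is in the spirit of Azrieli and Lehrer [5].

### 1.4 Plan of the paper

Section 2 fixes notation. Section 3 defines the games and treats visible choice. Section 4 treats hidden choice and contains the main theorem. Section 5 compares our conditions with betweenness, Section 6 presents case studies, and Section 7 concludes. Proofs are collected in Appendix A.

## 2 Preliminaries

We write $\mathbb D\mathcal I$ for the simplex of distributions on a finite set $\mathcal I$. If $\mu\in\mathbb D\mathcal I$ has full support, then for every $\mu'$ there are $\mu''$ and $t<1$ such that

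$$\mu=(1-t)\mu'+t\mu''. \tag{1}$$

### 2.1 Channels and their compositions

Fix a finite set $\mathcal X$ of at least two secrets. A *channel* is a row-stochastic matrix $C$ with rows indexed by $\mathcal X$ and finitely many columns. It is *positive* if all its entries are. We write $\mathbf 1$ for the channel with one column and $\mathbf I$ for the identity channel.

A *post-processing* of $C$ is a channel $CR$ with $R$ row-stochastic. Two channels are *equivalent*, written $C\equiv C'$, if each is a post-processing of the other. Permuting columns, adding zero columns and merging proportional columns all produce equivalent channels. For $0<\eta<1$, let $C^\eta$ be the post-processing that replaces the output by a uniformly random one with probability $\eta$. It is positive and tends to $C$ as $\eta\to0$.

Given channels $C_i$ and a distribution $\mu$, their *visible choice* $\bigsqcup_{i\leftarrow\mu}C_i$ outputs $(y,i)$ with probability $\mu(i)C_i(x,y)$. Their *hidden choice* $\sum_i\mu(i)C_i$ is the post-processing of the visible choice that erases $i$. We write $[C,C']_t$ for the visible choice with weights $1-t$ and $t$. The family $([C,C']_t)_{t\in[0,1]}$ is a *segment*.

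Post-processing the operands of a visible choice post-processes the result. Up to equivalence, nested visible choices can be flattened, repeated operands merged, and operands of weight zero dropped. Hence the map $\mu\mapsto\bigsqcup_{i\leftarrow\mu}C_i$ turns convex combinations into visible choices. We use this map to regard the points of $\mathbb D\mathcal I$ as channels, and call it the *simplex spanned by* the $C_i$.

### 2.2 Convex and open sets of channels

All sets of channels below are closed under equivalence. The *trace* of a set $O$ on a segment is $\{t:[C,C']_t\in O\}$. We call $O$ *convex* if all its traces are intervals (possibly empty), and *open* if all its traces are relatively open in $[0,1]$.

**Fact.** A convex open set $O$ is relatively open, in the usual topology, in every simplex $\Delta$ spanned by channels.

Indeed, let $\mu\in O$. For small $t>0$ we have $(1-t)\mu+te\in O$ for every vertex $e$. Thus $O$ contains $(1-t)\mu+t\Delta=\{\nu\in\Delta:\nu\ge(1-t)\mu\}$, which is a neighborhood of $\mu$ in $\Delta$.

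### 2.3 Leakage measures

A *utility* is a function $L$ from channels to $\mathbb R\cup\{\infty\}$ that takes equal values on equivalent channels. It is *affine* if $L([C,C']_t)=(1-t)L(C)+tL(C')$ for all $C,C'$ and $0<t<1$.

**Definition 1 (Leakage measure).** A utility $L$ is a *leakage measure* if it satisfies (M1) and (M2) below. It is *regular* if it also satisfies (M3).

- **(M1)** $L(CR)\le L(C)$ for every post-processing $CR$ of $C$.
- **(M2)** For each output set, $L$ is lower semicontinuous in the entries of the channel.
- **(M3)** For positive $C$ and $C'$, the map $t\mapsto L([C,C']_t)$ is continuous on $(0,1)$.

Both utilities of [1] are regular leakage measures. The first is the *posterior vulnerability*

$$\mathbb V[\pi,C]=\sum_y p(y)\,\mathbb V(p_{X|y}),$$

where $\pi$ is a prior, $p_{X|y}$ is the posterior given $y$, and $\mathbb V:\mathbb D\mathcal X\to\mathbb R$ is convex and continuous. It is affine.

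For the second, fix a nonempty, symmetric and irreflexive adjacency relation $\sim$ on $\mathcal X$. Put $D_\infty(p\|q)=\max_{y:p(y)>0}\ln(p(y)/q(y))$, which may be infinite. The *DP level* is

$$\mathbb V^{\rm DP}[C]=\max_{x\sim x'}D_\infty\big(C(x,\cdot)\,\|\,C(x',\cdot)\big).$$

On the interior of a segment it equals the larger of its two endpoint values. It is therefore discontinuous at one endpoint whenever these values differ.

### 2.4 Zero-sum games

Let $U(\delta,\alpha)$ be the utility of the attacker, who chooses $\alpha$, against a defender who chooses $\delta$. The game *has a value* if $\inf_\delta\sup_\alpha U=\sup_\alpha\inf_\delta U$. A *Nash equilibrium* is a pair $(\delta^*,\alpha^*)$ such that

$$U(\delta^*,\alpha)\le U(\delta^*,\alpha^*)\le U(\delta,\alpha^*)\qquad\text{for all }\delta,\alpha.$$

A game with an equilibrium has a value.

We use two classical results. First, two disjoint nonempty convex subsets of a finite-dimensional affine space are weakly separated by a nonconstant affine function. Second, a correspondence from a simplex to itself with closed graph and nonempty convex values has a fixed point (Kakutani [13]).

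## 3 $L$-games

### 3.1 Definition of $L$-games

**Definition 2 ($L$-game).** An *$L$-game* consists of finite nonempty action sets $\mathcal D$ and $\mathcal A$, and channels $C_{da}$ with a common output set. The *outcome* of $(\delta,\alpha)\in\mathbb D\mathcal D\times\mathbb D\mathcal A$ is

$$\bigsqcup_{a\leftarrow\alpha}C_{\delta a},\qquad\text{where }C_{\delta a}=\sum_d\delta(d)\,C_{da}.$$

In a *visible* $L$-game the outcome is $\bigsqcup_{a\leftarrow\alpha}\bigsqcup_{d\leftarrow\delta}C_{da}$ instead. In both cases, $U(\delta,\alpha)$ is the value of $L$ at the outcome.

The QIF-games and DP-games of [1] are instances of this definition. A visible game is a special case of a game with hidden choice, obtained by appending $d$ to the output of $C_{da}$.

If $L$ satisfies (M2), then $U$ is lower semicontinuous. In that case $\delta\mapsto\sup_\alpha U(\delta,\alpha)$ is lower semicontinuous and attains its minimum.

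### 3.2 Games with a threshold

We first ask only whether the leakage reaches a given threshold. A *cut* of $L$ is a partition of the channels into a low and a high *side*, of the form $(\{L<v\},\{L\ge v\})$ or $(\{L\le v\},\{L>v\})$, with $v\in\mathbb R\cup\{\infty\}$.

A game is *decided* at a cut if the defender has a strategy all of whose outcomes are low, or the attacker has a strategy all of whose outcomes are high. A game with a Nash equilibrium is decided at every cut, according to the side of the equilibrium outcome.

**Definition 3 (Admissible set).** A *dilution* of a set $O$ is a channel $P\notin O$ such that $P\equiv[C,C']_t$ for some $C\in O$, some $C'$ and some $t<1$. The set $O$ is *admissible* if it is convex and open, and no visible choice between two dilutions of $O$ belongs to $O$.

The complement of an admissible set need not be convex, since the last requirement concerns only dilutions.

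**Theorem 4 (Decided cuts).** *For any cut of any utility, the following are equivalent.*

*(a) Every visible game is decided at the cut.*

*(b) Every $2\times2$ visible game is decided at the cut.*

*(c) One side of the cut is admissible.*

*When these conditions hold, every open side of the cut is admissible.*

### 3.3 Nash equilibria for $L$-games with visible choice

**Theorem 5 (Equilibria with visible choice).** *For an arbitrary utility $L$, the following are equivalent.*

*(a) Every visible $L$-game has a Nash equilibrium.*

*(b) Every $2\times2$ visible $L$-game has a Nash equilibrium.*

*(c) Every cut of $L$ has an admissible side, and $L$ attains a maximum and a minimum on every segment.*

The proofs of Theorems 4 and 5 use only the convex structure of visible choice. They apply equally to a function on any convex set, such as a set of lotteries.

## 4 $L$-games with hidden choice

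With hidden choice, the outcomes of a game need not lie in any one simplex spanned by finitely many channels. Conditions (M1) and (M2) allow us to handle this.

### 4.1 Existence of a value

**Theorem 6 (Minimax equality).** *For a leakage measure $L$, the following are equivalent.*

*(a) Every $L$-game has a value.*

*(b) Every $2\times2$ visible $L$-game has a value.*

*(c) The set $\{L>c\}$ is admissible for every real $c$.*

Under these conditions the defender has an optimal strategy. The attacker may only be able to approach the value.

### 4.2 Existence of Nash equilibrium

For a *level* $v\in\mathbb R\cup\{\infty\}$, put $S_v=\{L<v\}$ and $H_v=\{L\ge v\}$.

**Definition 7 (Averaging and absorbing levels).** The level $v$ is

- *averaging* if $S_v$ and $H_v$ are convex and $S_v$ is open;
- *absorbing* if $L(C)\ge v$ implies $L([C,C']_t)\ge v$ for all $C'$ and all $t<1$.

**Theorem 8 (Main theorem).** *For a regular leakage measure $L$, the following are equivalent.*

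*(a) Every $L$-game has a Nash equilibrium.*

*(b) Every $2\times2$ visible $L$-game has a Nash equilibrium.*

*(c) Every level of $L$ is averaging or absorbing.*

*The implication (c)$\Rightarrow$(a) does not require (M3). Under (c), the defender's equilibrium strategies are the minimizers of*

$$m(\delta)=\max\Big\{U(\delta,u),\ \max_{a\in\mathcal A}L(C_{\delta a})\Big\},$$

*where $u$ is the uniform distribution on $\mathcal A$. If the value of the game is an absorbing level, then every fully supported $\alpha$ is an equilibrium strategy for the attacker.*

Every level of a posterior vulnerability is averaging, and every level of $\mathbb V^{\rm DP}$ is absorbing. We thus recover the existence theorems of [1]. The theorem also covers the following measures.

**Example 9 (Further measures with equilibria).**

1. *Max-case vulnerability* [3] is $\max_{y:p(y)>0}\mathbb V(p_{X|y})$, with $\mathbb V$ continuous and quasi-convex. All its levels are absorbing, because every posterior of $C$ is a posterior of $[C,C']_t$ for $t<1$.

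2. Let $\mathbb V$ be convex and continuous, and let $\psi:\mathbb R\to\mathbb R$ be convex and strictly increasing, with $\psi(0)=0$. Define the *shortfall* $L(C)$ as the unique root $v$ of
$$\sum_y p(y)\,\psi\big(\mathbb V(p_{X|y})-v\big)=0.$$
For fixed $v$, the left side is a posterior vulnerability and has the sign of $L(C)-v$. So $L$ is a leakage measure and all its levels are averaging.

3. Both kinds of level occur for the *hybrid* measure
$$L(C)=\min\{\mathbb V^{\rm DP}[C],1\}+\sum_{x\sim x'}\sum_y\big(C(x,y)-e\,C(x',y)\big)_+ .$$
The double sum is affine, and it vanishes exactly when $\mathbb V^{\rm DP}[C]\le1$. So the levels $v\le1$ are absorbing and the levels $v>1$ are averaging.

Regularity cannot be dropped from (a)$\Rightarrow$(c). Let $L$ be the indicator that the posterior Bayes vulnerability under the uniform prior exceeds $3/4$. This is a leakage measure, and it inherits equilibria from QIF-games. Its level $1$ is neither averaging nor absorbing.

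### 4.3 The two kinds of level vs. QIF and DP

The next result shows how close the two kinds of level are to the two frameworks of [1]. Posteriors are taken with respect to the uniform prior $\pi_u$.

**Proposition 10 (Structure of levels).** *Let $L$ be a leakage measure.*

1. *A level $v$ is absorbing if and only if $L(C)\ge v$ implies $L(C')\ge v$ whenever the posteriors of $C$ lie in the convex hull of the posteriors of $C'$.*

2. *A level $v$ with $L(\mathbf 1)<v<L(\mathbf I)$ is averaging if and only if there are a convex function $\mathbb V_v:\mathbb D\mathcal X\to\mathbb R$ and a real number $c_v$ such that, for all $C$,*
$$L(C)\ge v\iff\mathbb V_v[\pi_u,C]\ge c_v .$$

In part 2, we do not claim that $\mathbb V_v$ is continuous on the boundary of $\mathbb D\mathcal X$.

## 5 $L$-games vs. standard game theory models

A utility satisfies *betweenness* if, for all $C$, $C'$ and $t$,

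$$\min\{L(C),L(C')\}\le L([C,C']_t)\le\max\{L(C),L(C')\}.$$

For continuous measures our condition reduces to this one, in agreement with [12].

**Corollary 11 (Continuous measures).** *Let $L$ be a leakage measure that is continuous on every closed segment. Then every $L$-game has a Nash equilibrium if and only if $L$ satisfies betweenness.*

Both implications fail for regular leakage measures in general.

**Example 12 (Betweenness is not necessary).** The *bounded range* of a channel [10] is

$$\max_{x\sim x'}\Big(D_\infty\big(C(x,\cdot)\|C(x',\cdot)\big)+D_\infty\big(C(x',\cdot)\|C(x,\cdot)\big)\Big).$$

Every likelihood ratio of $C$ occurs in $[C,C']_t$ for $t<1$. So all levels are absorbing, and every game has an equilibrium.

Now take two secrets. Let $C$ have rows $(\frac12,\frac12)$ and $(\frac14,\frac34)$, and let $C'$ have the same rows exchanged. Both have bounded range $\ln3$, whereas $[C,C']_{1/2}$ has bounded range $\ln4$.

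**Example 13 (Betweenness is not sufficient).** Let $L(C)$ be the Kullback–Leibler divergence between two fixed rows of $C$. This measure is affine. It therefore satisfies betweenness, and every game has a value by Theorem 6.

Choose $Q$ with $L(Q)=k\in(0,\infty)$. Consider the visible game with $C_{00}=C_{11}=\mathbf 1$, $C_{01}=\mathbf I$ and $C_{10}=Q$. Its utility is $\infty$ if $\delta(0)\alpha(1)>0$, and $k\,\delta(1)\alpha(0)$ otherwise. A strategy with $\alpha(1)>0$ guarantees the attacker exactly $k\,\alpha(0)$, and the strategy with $\alpha(1)=0$ guarantees $0$. The value $k$ is never guaranteed, so there is no equilibrium. The same holds for the bounded measure $1-e^{-L}$.

## 6 Case studies

### 6.1 Capacities and relaxations of differential privacy

Many measures take a worst case, over priors or over pairs of secrets, of a quantity that is averaged over outputs. This combination usually destroys the minimax equality.

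**Proposition 14 (Capacities).** *Let $L=\sup_\theta F_\theta$, where each $F_\theta$ is an affine leakage measure with $F_\theta(\mathbf 1)=0$. Suppose that $L$ is finite on positive channels. Then every $L$-game has a value if and only if $L$ is affine.*

Since $\delta$ denotes a strategy, we write the parameters of approximate DP as $(\varepsilon,\tau)$. A channel is $(\varepsilon,\tau)$-differentially private exactly when $E_\varepsilon(C)\le\tau$, where

$$E_\varepsilon(C)=\max_{x\sim x'}\sum_y\big(C(x,y)-e^\varepsilon C(x',y)\big)_+ .$$

The Rényi DP level of order $\rho$ [17] is the largest Rényi divergence of order $\rho$ between adjacent rows.

**Corollary 15 (Measures without a value).** *For every $\mathcal X$ and $\sim$, each of the following measures has a $2\times2$ visible game with no value:*

1. *Shannon capacity;*
2. *the Rényi DP level of any order $\rho\in[1,\infty)$;*
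3. *$E_\varepsilon$, for any $\varepsilon>0$;*
4. *$\inf\{\varepsilon\ge0:E_\varepsilon(C)\le\tau\}$, for any $\tau\in(0,1)$.*

Thus the existence theorem for DP-games, which is the case $\rho=\infty$ or $\tau=0$, holds for no finite order $\rho\ge1$ and for no $\tau\in(0,1)$.

### 6.2 A local mechanism with a large minimax gap

The failure can be substantial. Let $\mathcal X=\mathcal D=\mathcal A=\{1,\dots,n\}$, let all distinct secrets be adjacent, and take $L=E_{\ln2}$. The defender selects an implementation $d$ and the attacker selects a probe $a$. If $d=a=x$, the system raises an alarm with probability $\frac12$. Otherwise it stays silent.

Likelihood ratios of silent outputs are at most $2$, so only alarms contribute to $L$. Hence

$$U(\delta,\alpha)=\tfrac12\max_x\delta(x)\alpha(x).$$

The defender's best guarantee is $\min_\delta\frac12\max_x\delta(x)=\frac1{2n}$. A fully supported $\alpha$ guarantees $\frac12\big(\sum_x1/\alpha(x)\big)^{-1}$, and any other $\alpha$ guarantees $0$. The uniform strategy is best, and so

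$$\min_\delta\max_\alpha U=\frac1{2n},\qquad\max_\alpha\min_\delta U=\frac1{2n^2}.$$

The privacy parameter changes by a factor of $n$ according to which player commits to a mixed strategy first.

## 7 Conclusion and future work

We have characterized the regular leakage measures for which all leakage games have Nash equilibria. At each level, such a measure behaves either as in QIF or as in DP. For visible choice we obtained a characterization for arbitrary utilities.

Two questions remain. For irregular leakage measures with hidden choice, we have characterized the existence of a value but not that of an exact equilibrium. Also, our existence proofs are not algorithms, and it would be useful to extend the numerical methods of [1] to the whole class of Theorem 8.

## References

[1] M. S. Alvim, K. Chatzikokolakis, Y. Kawamoto, C. Palamidessi. Information leakage games: exploring information as a utility function. *ACM Transactions on Privacy and Security*, 2022. arXiv:2012.12060.

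[2] M. S. Alvim, K. Chatzikokolakis, Y. Kawamoto, C. Palamidessi. A game-theoretic approach to information-flow control via protocol composition. *Entropy*, 2018. arXiv:1803.10042.

[3] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, G. Smith. Axioms for information leakage. *CSF*, 2016.

[4] A. Américo, M. Khouzani, P. Malacaria. Conditional entropy and data processing: an axiomatic approach based on core-concavity. *IEEE Transactions on Information Theory*, 2020.

[5] Y. Azrieli, E. Lehrer. The value of a stochastic information structure. *Games and Economic Behavior*, 2008.

[6] F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 1968.

[7] V. P. Crawford. Equilibrium without independence. *Journal of Economic Theory* 50, 1990.

[8] E. Dekel. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. *Journal of Economic Theory* 40, 1986.

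[9] E. Dekel, Z. Safra, U. Segal. Existence and dynamic consistency of Nash equilibrium with non-expected utility preferences. *Journal of Economic Theory* 55, 1991.

[10] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. *NeurIPS*, 2019.

[11] P. C. Fishburn. On the foundations of game theory: the case of non-Archimedean utilities. *International Journal of Game Theory* 1, 1971.

[12] *Inverse comparative statics.* arXiv:2612.26926, 2026.

[13] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8, 1941.

[14] M. Khouzani, P. Malacaria. Optimal channel design: a game theoretical analysis. *Entropy*, 2018.

[15] P. Malacaria, Y. Zhang, S. D. Ho. Information-enhanced Stackelberg security games: a quantitative information flow approach. arXiv:2612.30606, 2026.

[16] M. Mavronicolas, B. Monien. The complexity of equilibria for risk-modeling valuations. arXiv:1510.08980, 2015.

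[17] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[18] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8, 1958.

[19] M. A. Zarrabian, P. Sadeghi. An extension of the adversarial threat model in quantitative information flow. arXiv:2409.04108, 2024.

## Appendix A. Proofs

We begin with a fixed-point lemma.

**Lemma 16.** *Let $\Delta$ and $\Delta'$ be simplices, and let $W\subseteq\Delta\times\Delta'$ be relatively open. Suppose that*

- *$W_\mu=\{\nu:(\mu,\nu)\in W\}$ is nonempty and convex for every $\mu$;*
- *$B(\nu)=\{\mu:(\mu,\nu)\notin W\}$ is convex for every fully supported $\nu$.*

*Then $B(\nu)$ is empty for some $\nu$.*

*Proof.* Each $W_\mu$ is relatively open and nonempty, so it contains a fully supported point. By compactness, there are fully supported $\nu_1,\dots,\nu_k$ such that the open sets $\Delta\setminus B(\nu_j)$ cover $\Delta$. Take a partition of unity $(\psi_j)$ subordinate to this cover, and put $r(\mu)=\sum_j\psi_j(\mu)\nu_j$. The map $r$ is continuous, its values are fully supported, and $r(\mu)\in W_\mu$ by convexity.

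If every $B(\nu)$ were nonempty, the correspondence $\mu\mapsto B(r(\mu))$ would have closed graph and nonempty convex values. Kakutani's theorem would give $\mu\in B(r(\mu))$, contradicting $r(\mu)\in W_\mu$. ∎

### Proof for Theorem 4

The implication (a)$\Rightarrow$(b) is immediate.

**(c)$\Rightarrow$(a).** Let $O$ be an admissible side. In a visible game, write $\nu$ for the strategy of the player who wants an outcome in $O$, and $\mu$ for that of the opponent. Let $W$ be the set of pairs $(\mu,\nu)$ whose outcome is in $O$. It is relatively open by the Fact of Section 2.2, and each $W_\mu$ is convex.

If some $W_\mu$ is empty, the game is decided in favor of the opponent. Otherwise, let $\nu$ be fully supported and let $\mu\in B(\nu)$. Applying (1) to $\nu$ and a point of $W_\mu$ shows that the outcome of $(\mu,\nu)$ is a dilution of $O$. By admissibility, $B(\nu)$ is convex. Lemma 16 now gives a strategy $\nu$ all of whose outcomes lie in $O$.

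**(b)$\Rightarrow$(c).** Given channels $P_0,P_1,Q_0,Q_1$, put

$$P_t=[P_0,P_1]_t,\qquad Q_t=[Q_0,Q_1]_t,\qquad G(s,t)=[P_t,Q_t]_s .$$

This is the outcome of a $2\times2$ visible game, and we may give control of $s$ to either player. So, for *each* of the two ways of naming the sides $O$ and $K$, condition (b) gives:

> **(D)** Either some $t$ has $G(s,t)\in O$ for all $s$, or some $s$ has $G(s,t)\in K$ for all $t$.

We will often use a special case. Let $C_r=[C,C']_r$, and let $J,J'$ be compact intervals with $J+J'\subseteq[0,1]$. Take the four channels $C_{\sigma+\xi}$ with $\sigma$ an endpoint of $J$ and $\xi$ an endpoint of $J'$. In the resulting *additive game*, one player chooses $\sigma\in J$, the other chooses $\xi\in J'$, and the outcome is $C_{\sigma+\xi}$.

*Step 1: the interior of the trace $T$ of either side on a segment is an interval.*

Suppose not. Choose $\eta>0$ such that at least two components of the interior of $T$ have length at least $\eta$. There are finitely many such *long* components. Take two consecutive ones, $T_1$ to the left of $T_2$, and put $b=\sup T_1$ and $b'=\inf T_2$. Consider the additive game with

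$$J=[0,\eta],\qquad J'=[\,b-\tfrac34\eta,\ b'-\tfrac14\eta\,],\qquad J+J'=[\,b-\tfrac34\eta,\ b'+\tfrac34\eta\,].$$

If $\sigma\le\eta/2$, the left endpoint $\xi$ of $J'$ gives $\sigma+\xi\in T_1$. If $\sigma\ge\eta/2$, the right endpoint gives $\sigma+\xi\in T_2$. So no $\sigma$ avoids $T$, and (D) yields $\xi\in J'$ with $[\xi,\xi+\eta]\subseteq T$.

The interval $(\xi,\xi+\eta)\subseteq J+J'$ then lies in a long component. The only long components meeting $J+J'$ are $T_1$ and $T_2$, and each meets it in an interval of length $\frac34\eta$. This is a contradiction.

*Step 2: on each segment there is $r_0\in[0,1]$ such that $(0,r_0)$ lies in the trace of one side and $(r_0,1)$ lies in the trace of the other.*

Every nondegenerate compact subinterval of $[0,1]$ can be written as $J+J'$ with $J$ and $J'$ nondegenerate. By (D), it contains a nondegenerate interval lying in one of the two traces. So the interiors of the two traces have dense union in $[0,1]$. By Step 1 they are disjoint open intervals, and the claim follows.

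*Step 3: no segment contains four points whose sides alternate.*

Otherwise, pass to a subsegment on which the first and last of these points are $0$ and $1$. The two middle points are on different sides, so Step 2 gives $0<r_0<1$. Let $K$ be the side of $C_{r_0}$ and $O$ the other side. Reversing the segment if necessary, we have $C_r\in K$ on $(0,r_0]$ and $C_r\in O$ on $(r_0,1)$. Alternation then forces $C_0\in O$.

Choose $0<\eta<1-r_0$, and take $P_t=C_{r_0+t\eta}$ and $Q_t=C_{tr_0}$.

- No $t$ keeps $G(\cdot,t)$ in $K$, because $Q_0\in O$ and $P_t\in O$ for $t>0$.
- No $s$ keeps $G(s,\cdot)$ in $O$, because $G(s,0)\equiv C_{(1-s)r_0}\in K$ for $s<1$, and $G(1,1)\equiv C_{r_0}\in K$.

This contradicts (D) with the names of the sides exchanged.

*Step 4: one of the sides is open.*

Call the sides $S$ and $H$, and suppose that neither is open. By Step 2, after passing to subsegments and possibly reversing them, there are segments with

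$$P_0\in S,\quad Q_0\in H,\qquad P_t\in H,\quad Q_t\in S\quad(0<t\le1).$$

For each $t$, the channels $G(0,t)$ and $G(1,t)$ are on different sides. Applying (D) with both namings gives $s$ and $s'$ such that $G(s,t)\in S$ and $G(s',t)\in H$ for all $t$. They are distinct, and both lie in $(0,1)$ because each of the two segments meets both sides.

If $s<s'$, the points $0,s,s',1$ of the segment $G(\cdot,1)$ have sides $H,S,H,S$. If $s'<s$, the points $0,s',s,1$ of the segment $G(\cdot,0)$ have sides $S,H,S,H$. Both cases contradict Step 3.

*Step 5: every open side $O$ is admissible.*

Each trace of $O$ is relatively open, and its interior is an interval by Step 1. So the trace is an interval, and $O$ is convex.

Let $K$ be the other side, and let $P$ and $Q$ be dilutions of $O$. Write $P\equiv P(p)$ with $p<1$, where $P(r)=[P^+,P^-]_r$ and $P^+\in O$. The trace of $O$ on this segment is $[0,p_0)$ with $0<p_0\le p<1$. Define $Q^\pm$, $Q(r)$, $q$ and $q_0$ in the same way. For small $\eta>0$, take

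$$P_t=P\big(p_0+(2t-1)\eta\big),\qquad Q_t=Q\big(q_0-(2t-1)\eta\big).$$

We have $P_t\in K$ for $t\ge\frac12$ and $Q_t\in K$ for $t\le\frac12$. So (D) gives $s$ with $G(s,t)\in K$ for all $t$. Since $P_0$ and $Q_1$ belong to $O$, we have $0<s<1$.

Work in the simplex $\Delta$ spanned by $P^+,P^-,Q^+,Q^-$. The point

$$M=G(s,\tfrac12)=(1-s)P(p_0)+sQ(q_0)$$

is interior to $\Delta$ and lies outside the convex set $O$. By separation, there is a nonconstant affine function $w$ on $\Delta$ with $w(M)=0$ and $w\ge0$ on $O$. As $M$ is interior, the set $\{w<0\}$ is nonempty, so its closure is $\{w\le0\}$. By the Fact, $K$ is closed in $\Delta$. Hence $\{w\le0\}\subseteq K$, and in particular $w(P^+)>0$ and $w(Q^+)>0$.

The points $P(p_0)$ and $Q(q_0)$ lie in the closure of $O$, so $w\ge0$ at both. Since $w(M)=0$, both values are zero. From $p\ge p_0$ and $q\ge q_0$ we obtain $w(P(p))\le0$ and $w(Q(q))\le0$. Thus every visible choice between $P$ and $Q$ lies in $K$.

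Steps 4 and 5 prove (c) and the last assertion of the theorem. ∎

### Proof for Theorem 5

The implication (a)$\Rightarrow$(b) is immediate.

**(b)$\Rightarrow$(c).** Every $2\times2$ visible game is decided at every cut, so Theorem 4 gives the admissible sides. In the game with $C_{d0}=C$ and $C_{d1}=C'$ for both $d$, the utility is $L([C,C']_{\alpha(1)})$. An equilibrium therefore maximizes $L$ on this segment. The transposed game gives the minimum.

**(c)$\Rightarrow$(a).** By Theorem 4, every visible game is decided at every cut, and Step 2 above holds for every cut.

We first show that $L$ attains a maximum and a minimum on each simplex spanned by channels. Let $F$ be a face with barycenter $u_F$. A segment joining two points of the relative interior of $F$ extends beyond both within $F$. By Step 2, both sides of every cut are therefore convex within this relative interior.

For small $\eta>0$, a given point $\mu$ of the relative interior is a convex combination of the points $(1-\eta)e+\eta u_F$, where $e$ ranges over the vertices of $F$. So $L(\mu)$ lies between the least and the greatest value of $L$ at these points. Every point of the simplex is in the relative interior of some face. Hence the supremum and infimum of $L$ on the simplex equal those on the finitely many segments from a vertex $e$ of a face $F$ to $u_F$. They are attained by (c).

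Now fix a visible game. By what we have just shown, each player has a best response to every strategy. Let $v=\inf_\delta\max_\alpha U(\delta,\alpha)$. For every $\alpha$ we have $v\ge\min_\delta U(\delta,\alpha)>-\infty$.

No $\delta$ keeps all outcomes in $\{L<v\}$, since that would give $\max_\alpha U(\delta,\alpha)<v$. So some $\alpha^*$ has $U(\delta,\alpha^*)\ge v$ for all $\delta$. Likewise, no $\alpha$ keeps all outcomes in $\{L>v\}$, since that would give $\min_\delta U(\delta,\alpha)>v$. So some $\delta^*$ has $U(\delta^*,\alpha)\le v$ for all $\alpha$. The pair $(\delta^*,\alpha^*)$ is an equilibrium. ∎

### Proof for Theorem 6

The implication (a)$\Rightarrow$(b) is immediate.

**(b)$\Rightarrow$(c).** Fix $c$ and a $2\times2$ visible game. If its value exceeds $c$, some attacker strategy keeps the utility above $c$. Otherwise, a minimizer of $\sup_\alpha U(\cdot,\alpha)$, which exists by (M2), keeps it at most $c$. So the game is decided at the cut $(\{L\le c\},\{L>c\})$. The side $\{L>c\}$ is open by (M2), and hence admissible by Theorem 4.

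**(c)$\Rightarrow$(a).** Fix an $L$-game and a real $c<\min_\delta\sup_\alpha U$. The set $W=\{(\delta,\alpha):U(\delta,\alpha)>c\}$ is relatively open by (M2). Each $W_\delta$ is nonempty by the choice of $c$, and convex because $\{L>c\}$ is convex.

Let $\alpha$ be fully supported, and let $\delta,\delta'\in B(\alpha)$ have outcomes $P,P'$ against $\alpha$. By (1), both are dilutions of $\{L>c\}$. The outcome of $((1-t)\delta+t\delta',\alpha)$ is the hidden choice $(1-t)P+tP'$. By (M1) and admissibility,

$$U\big((1-t)\delta+t\delta',\alpha\big)\le L([P,P']_t)\le c .$$

So $B(\alpha)$ is convex. Lemma 16 gives $\alpha$ with $U(\delta,\alpha)>c$ for all $\delta$. Since $c$ was arbitrary, $\sup_\alpha\inf_\delta U\ge\min_\delta\sup_\alpha U$. The reverse inequality always holds. ∎

### Proof for Theorem 8

The implication (a)$\Rightarrow$(b) is immediate.

**(b)$\Rightarrow$(c).** By Theorem 6, each set $\{L>c\}$ is convex. Hence $H_v=\bigcap_{c<v}\{L>c\}$ is convex for every $v$. By Theorem 4, for every $v$ at least one of $S_v$ and $H_v$ is admissible. If $S_v$ is, then $v$ is averaging. It remains to show that $v$ is absorbing when $H_v$ is open.

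Suppose that it is not. Then there is a segment $[C,C']_t$ on which the trace of $H_v$ is $[0,t_0)$, with $0<t_0<1$. Choose a real $v'$ with

$$L([C,C']_{t_0})<v'<v.$$

The trace of $H_{v'}$ is an interval that contains $[0,t_0)$ but not $t_0$. So the trace of $S_{v'}$ is $[t_0,1]$, and $S_{v'}$ is not open. Therefore $H_{v'}$ is open.

Put $f(t)=L([C^\eta,C'^\eta]_t)$. By (M1), $f(t_0)<v'$. By (M2), $f(t_0/2)>v'$ for small $\eta$. The set $\{t\in(0,1):f(t)\ge v'\}$ is thus a nonempty proper subset of $(0,1)$. It is open because $H_{v'}$ is open, and it is closed in $(0,1)$ by (M3). This contradicts the connectedness of $(0,1)$.

**(c)$\Rightarrow$(a).** Fix an $L$-game. We claim that for every $\delta$,

$$\max_\alpha U(\delta,\alpha)=m(\delta). \tag{2}$$

The number $m(\delta)$ is achieved by $u$ or by a pure strategy. Suppose that $U(\delta,\alpha)=v'>m(\delta)$ for some $\alpha$. If $v'$ is absorbing, then (1) gives $U(\delta,u)\ge v'$. If $v'$ is averaging, then the convex set $S_{v'}$ contains every $C_{\delta a}$, so $U(\delta,\alpha)<v'$. Both are contradictions, which proves (2).

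By (M2), $m$ attains its minimum $v$. By (2), the set

$$A_\delta=\{\alpha:U(\delta,\alpha)\ge v\}$$

is nonempty for every $\delta$. We show that these sets have a common point $\alpha^*$.

If $v$ is absorbing, then by (1) every fully supported $\alpha$ belongs to every $A_\delta$.

If $v$ is averaging, then each $A_\delta$ is closed by the Fact. By compactness, it suffices to find a common point of finitely many sets $A_{\delta_1},\dots,A_{\delta_k}$. Consider the *visible* game with defender actions $1,\dots,k$, attacker actions $\mathcal A$, and channels $C_{\delta_ia}$. The set $S_v$ is admissible, because it is convex and open and its complement is convex. By Theorem 4, this game is decided at $(S_v,H_v)$.

Suppose that a defender strategy $\mu$ kept all its outcomes in $S_v$, and put $\delta=\sum_i\mu(i)\delta_i$. By (M1), every $\alpha$ would satisfy

$$U(\delta,\alpha)\le L\Big(\bigsqcup_{a\leftarrow\alpha}\ \bigsqcup_{i\leftarrow\mu}C_{\delta_ia}\Big)<v,$$

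contradicting $A_\delta\ne\emptyset$. So the attacker has a strategy that keeps all outcomes in $H_v$. This strategy lies in every $A_{\delta_i}$.

In both cases we obtain $\alpha^*$. For any minimizer $\delta^*$ of $m$,

$$U(\delta^*,\alpha)\le v\le U(\delta,\alpha^*)\qquad\text{for all }\delta,\alpha .$$

So $(\delta^*,\alpha^*)$ is an equilibrium, and the value is $v$. Conversely, an equilibrium strategy of the defender minimizes $\max_\alpha U(\cdot,\alpha)$, which equals $m$ by (2). ∎

### Proof for Proposition 10

**(1)** The condition on posteriors implies that $v$ is absorbing, since the posteriors of $[C,C']_t$ include those of $C$ when $t<1$.

Conversely, let $v$ be absorbing, let $L(C)\ge v$, and suppose that the posteriors of $C$ lie in the convex hull of those of $C'$. Then $C=C'N$ for a nonnegative matrix $N$. For small $\lambda>0$, one extra column completes $\lambda N$ to a row-stochastic matrix $R$, and $C'R\equiv[C,\mathbf 1]_{1-\lambda}$. Hence $L(C')\ge L([C,\mathbf 1]_{1-\lambda})\ge v$.

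**(2)** A level with the stated representation is averaging, because $\mathbb V_v[\pi_u,\cdot]$ is finite and affine. Conversely, let $v$ be averaging.

*An affine functional.* Consider a simplex spanned by finitely many channels, including $\mathbf 1$ and $\mathbf I$. By separation, there is a nonconstant affine function $w$ on it with $w\ge0$ on $H_v$ and $w\le0$ on $S_v$. By (M2), $H_v$ contains a neighborhood of $\mathbf I$, so $w$ is positive somewhere. Since $H_v$ is closed in the simplex and contains $\{w>0\}$, it equals $\{w\ge0\}$.

It follows that $w(\mathbf 1)<0$. Also $w(\mathbf I)>0$, since otherwise $w$ would be negative arbitrarily close to $\mathbf I$ on the segment towards $\mathbf 1$. Normalize so that $w(\mathbf 1)=-1$. Then $w(\mathbf I)$ is determined by the trace of $H_v$ on that segment.

For a spanning channel $C$, the visible choice of $C,\mathbf 1,\mathbf I$ with weights $\lambda_1>0,\lambda_2,\lambda_3$ lies in $H_v$ exactly when

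$$w(C)\ge\frac{\lambda_2-\lambda_3\,w(\mathbf I)}{\lambda_1}. \tag{3}$$

The right side takes every real value as the weights vary. So (3) determines $w(C)$ independently of the simplex, and $w$ is a well-defined real function on all channels, with $H_v=\{w\ge0\}$. By (3) and (M1), $w$ does not increase under post-processing. Applying (3) to a visible choice $C$ and flattening shows that $w$ is affine.

*Decomposition over columns.* Let $e_x$ be the unit vectors of $\mathbb R^{\mathcal X}$. For $z\in[0,1]^{\mathcal X}$, let $B_z$ be the channel whose columns are $z$ and the vectors $(1-z_x)e_x$ for $x\in\mathcal X$. Put $\phi(z)=w(B_z)-w(\mathbf I)$.

For $\lambda\in[0,1]$ we have $B_{\lambda z}\equiv[\mathbf I,B_z]_\lambda$, so $\phi(\lambda z)=\lambda\phi(z)$. Thus $\phi$ extends to a positively homogeneous function on the nonnegative orthant.

If $C$ has columns $z_1,\dots,z_k$, then the uniform visible choice of the $B_{z_j}$ is equivalent to $[\mathbf I,C]_{1/k}$. Since $w$ is affine,

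$$w(C)=w(\mathbf I)+\sum_j\phi(z_j). \tag{4}$$

Any two sufficiently small nonnegative vectors $z,z'$ are columns of some channel, and merging them is a post-processing. So (4) gives $\phi(z+z')\le\phi(z)+\phi(z')$, and $\phi$ is convex by homogeneity.

Take $\mathbb V_v=|\mathcal X|\,\phi$ on $\mathbb D\mathcal X$ and $c_v=-w(\mathbf I)$. Then $\mathbb V_v[\pi_u,C]=\sum_j\phi(z_j)$, and (4) gives the claim. ∎

### Proof for Corollary 11

Betweenness is equivalent to the convexity of all the sets $S_v$ and $H_v$, and continuity makes each $S_v$ open. So betweenness holds exactly when all levels are averaging.

If $v$ is absorbing and $H_v$ is nonempty, then letting $t\to1$ in Definition 7 shows that $H_v$ contains every channel. So every absorbing level is also averaging. Since $L$ is regular, Theorem 8 applies. ∎

### Proof for Proposition 14

As a supremum of leakage measures, $L$ is a leakage measure. If it is affine, then both sides of every cut are convex, and Theorem 6 shows that every game has a value.

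Conversely, suppose that every game has a value. The assumptions on the $F_\theta$ give $L\ge0$, and, for $0<\lambda\le1$ and $0<t<1$,

$$L([\mathbf 1,C]_\lambda)=\lambda L(C),\qquad L([C,C']_t)\le(1-t)L(C)+tL(C').$$

It remains to prove the reverse of the last inequality.

First let $C$ and $C'$ be positive. Put $a=L(C)$, $b=L(C')$ and $k=(1-t)a+tb$. If $a=0$, then every $F_\theta(C)$ is zero and equality holds. The case $b=0$ is symmetric. Otherwise, let $\lambda=\min\{a,b\}$. The channels

$$P=[\mathbf 1,C]_{\lambda/a},\qquad Q=[\mathbf 1,C']_{\lambda/b}$$

both have leakage $\lambda$. By Theorem 6, the set $\{L>c\}$ is convex for every $c<\lambda$, so $L([P,Q]_{tb/k})\ge\lambda$. Comparing weights gives

$$[P,Q]_{tb/k}\equiv\big[\mathbf 1,[C,C']_t\big]_{\lambda/k}.$$

Hence $\frac\lambda kL([C,C']_t)\ge\lambda$, that is, $L([C,C']_t)\ge k$.

For arbitrary $C$ and $C'$, condition (M1) and the positive case give

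$$L([C,C']_t)\ge(1-t)L(C^\eta)+tL(C'^\eta).$$

Let $\eta\to0$ and use (M2). ∎

### Proof for Corollary 15

By Theorem 6, it suffices in each case to show that some game has no value. Let $Z_{x,r}$ be the two-output channel that raises an alarm with probability $r$ on the secret $x$, and never on other secrets.

**(1)** Shannon capacity is the maximum over priors $\pi$ of mutual information, so Proposition 14 applies. Write $q=\pi(x)$, and let $h$ be the binary entropy in nats. The mutual information of $Z_{x,1}$ is $h(q)$, which is maximal only at $q=\frac12$. That of $Z_{x,1/2}$ is $h(q/2)-q\ln2$, which is maximal only at $q=\frac25$. So the capacity of $[Z_{x,1},Z_{x,1/2}]_{1/2}$ is strictly less than the average of the two capacities. Thus capacity is not affine.

**(2) and (3).** Let $D(p\|q)$ be one of

$$\sum_yp(y)\ln\frac{p(y)}{q(y)},\qquad\sum_yp(y)^\rho q(y)^{1-\rho}-1\quad(\rho>1),\qquad\sum_y\big(p(y)-e^\varepsilon q(y)\big)_+ .$$

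These are $f$-divergences. So for each ordered adjacent pair $\theta=(x,x')$, the function $F_\theta(C)=D(C(x,\cdot)\|C(x',\cdot))$ is an affine leakage measure that vanishes at $\mathbf 1$ and is finite on positive channels. The measure in the statement is $L=\max_\theta F_\theta$ or, for $\rho>1$, the function $\ln(1+L)/(\rho-1)$. This continuous, strictly increasing transformation does not affect the existence of a value. By Proposition 14, it suffices to show that $L$ is not affine.

Take $p=(\eta,1-\eta)$ and $q=(\frac12,\frac12)$. For small $\eta>0$ we have $D(p\|q)<D(q\|p)$. Indeed, as $\eta\to0$, for the first two divergences the left side stays bounded and the right side tends to infinity. For the third, the two sides tend to $(1-e^\varepsilon/2)_+$ and $\frac12$, respectively.

For $\theta=(x,x')$, let $C_\theta$ have row $p$ at $x$ and row $q$ elsewhere. Then

$$F_\theta(C_\theta)<F_{(x',x)}(C_\theta)\le L(C_\theta)<\infty.$$

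On the uniform visible choice of all the $C_\theta$, each of the finitely many functions $F_\theta$ is therefore strictly below the average of the numbers $L(C_\theta)$. So $L$ is not affine.

**(4)** Call this measure $L$. For real $c\ge0$ we have $\{L\le c\}=\{E_c\le\tau\}$, which gives (M1) and (M2). Choose $x\sim x'$ and $r$ with $\tau<r<\min\{1,2\tau\}$. Then $L(Z_{x,r})=L(Z_{x',r})=\infty$.

Put $c=-\ln(1-r)$. In $[Z_{x,r},Z_{x',r}]_{1/2}$, the likelihood ratios of silent outputs are at most $e^c$, and each secret raises an alarm with probability at most $r/2\le\tau$. So this channel has $L\le c$. Hence $\{L>c\}$ is not convex, and Theorem 6 applies. ∎
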